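# A Sharp Threshold for Learning the Optimal Additive Defense under Curved Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal and Vidal modeled adversarial robustness as a game in which an attacker and a defender each add a vector of norm at most $\epsilon$ to the input of a fixed classifier on $\mathbb R^m$. They showed that the optimal defense can be learned when the decision boundary is locally linear, and left open the curved case and any guarantee on optimization. We address both questions for boundaries with radius of curvature at least $\tau>\epsilon$, and find a phase transition. Suppose the learned defense faces attacks of size $\epsilon-\gamma$ and must match what the optimal randomized defense achieves at size $\epsilon$. Let $\gamma^*=\tau-\sqrt{\tau^2-\epsilon^2}$. The minimax sample complexity is $O(1)$ for $\gamma>\gamma^*$, $\widetilde\Theta(\sqrt m)$ at $\gamma=\gamma^*$, $\Theta(m)$ for $0<\gamma<\gamma^*$, and unbounded at $\gamma=0$. One scaling law, tight up to a logarithm, connects these regimes. At the same threshold, the number of local queries to the classifier needed to compute the defense jumps from $O(m\log m)$ to $e^{\Omega(m)}$.

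## 1 Introduction

Can the exchange of attacks and defenses on a classifier be ended by a defense that cannot be improved? Pal and Vidal [1] gave a positive answer for additive perturbations and locally linear decision boundaries. In their game, the Fast Gradient Method (FGM) and a noise distribution fitted to the classifier form a Nash equilibrium. That distribution can be estimated from $n$ samples with error $O(\sqrt{m\log n/n})$.

Their argument uses two consequences of linearity: a deterministic shift is optimal, and the shifts that protect a given point form a half-space within the budget ball. Neither is available for curved boundaries. Can the optimal defense still be learned? Can it be computed? How much curvature can a defender afford?

We show that the answers change abruptly at an explicit threshold. Our contributions are the following.

1. We determine the sample complexity of matching the optimal *randomized* defense, up to a logarithm, for every dimension $m\ge2$, every tolerance $\gamma$ in the attack budget, and every radius $\tau>\epsilon$ (Theorem 1). We assume nothing about the data distribution or the size of the classifier. For $\tau<\epsilon$, no uniform bound exists (Proposition 2).
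2. We prove that the same threshold separates nearly linear from exponential query complexity for optimizing the defense on a known data set (Theorem 2).
3. Above the threshold, and for $\tau\ge4\epsilon$, we show that FGM and a deterministic shift remain in equilibrium up to the tolerance (Proposition 1).

Section 2 sets up the problem. Section 3 derives the threshold and states the main theorem. Section 4 gives the algorithm, and Section 5 proves the sample bounds. Section 6 discusses earlier work. The remaining proofs are in the appendices.

## 2 A Game Theoretic Setup for Curved Decision Boundaries

Norms are Euclidean, $B(c,r)$ is a closed ball, and $V=B(0,\epsilon)$. A classifier is a continuous function $f:\mathbb R^m\to\mathbb R$.

**Definition 1 (Regular classifier).** We call $f$ *$\tau$-regular* if every zero $b$ of $f$ has a unit vector $\nu$ such that $f$ is positive in the interior of $B(b+\tau\nu,\tau)$ and negative in the interior of $B(b-\tau\nu,\tau)$.

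Thus a ball of radius $\tau$ rolls freely on both sides of the boundary. This is what we mean by radius of curvature at least $\tau$.

For an example $z=(x,y)$ with $y=\pm1$, the perturbations that cause an error form the closed set
$$E_z=\{u: y f(x+u)\le0\}.$$
The game in [1] has $y=\operatorname{sgn}f(x)$. Our upper bounds in Theorems 1 and 2 allow any labels, and the corresponding lower bounds use only $y=\operatorname{sgn}f(x)$.

A *defense* is a probability measure $\mu$ on $V$, shared by all examples. The attacker knows $f$, $z$ and $\mu$, but not the draw $v\sim\mu$. For an attack budget $r$ and a data distribution $P$, put
$$\ell_r(\mu,z)=\max_{\|a\|\le r}\mu\{v:a+v\in E_z\},\qquad L_r(\mu)=\mathbb E_{z\sim P}\,\ell_r(\mu,z),\qquad \mathrm{OPT}=\inf_\mu L_\epsilon(\mu).$$
The maximum exists by upper semicontinuity. Every equilibrium defense attains $\mathrm{OPT}$. Unlike [1], we evaluate the true classifier rather than its linearization.

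As in tolerant robust learning [2], the learner faces a smaller budget $\rho=\epsilon-\gamma$, where $0\le\gamma\le\epsilon$.

**Definition 2 (Sample complexity).** Let $n^*$ be the least $n$ with the following property. For every $\tau$-regular $f$, some learner that knows $f$ maps $n$ independent examples to a defense $\widehat\mu$ satisfying
$$\mathbb E\,L_\rho(\widehat\mu)\le \mathrm{OPT}+\alpha \tag{1}$$
for every $P$. The learner may be randomized. If no such $n$ exists, $n^*=\infty$.

Except in Proposition 2, we assume $\tau>\epsilon$. Positive constants $c,C,C_0,t_0,\gamma_0$ depend only on $\tau/\epsilon$. **All proofs rescale so that $\epsilon=1$.**

## 3 A Characterization of the Critical Tolerance

Fix $E=E_z$. Let $d(u)$ be the signed distance to $\partial E$, positive outside $E$. When $|d(u)|<\tau$, let $\nu(u)$ be the unit normal pointing into $E$ at a nearest boundary point, and put
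$$q(u)=(\tau-|d(u)|)\,\nu(u).$$
Put $q(u)=0$ otherwise.

**Lemma 1 (The normal field).** *The map $q$ is $1$-Lipschitz, and $B(u+q(u),\tau)\subseteq E$ for every $u\in E$. Where both normals are defined,*
$$\|q(u)\|\,\|q(u')\|\,\|\nu(u)-\nu(u')\|^2\le\|u-u'\|^2. \tag{2}$$

Against a randomized defense, a single attack has to work for many shifts at once. The next lemma extends an attack of size $\rho$ to one of size $\epsilon$ without reference to the shift. Define
$$\lambda=1-(1-\gamma/\tau)^2,\qquad a^+=a+\min\{1,\gamma/\|q(a)\|\}\,q(a),$$
with $a^+=a$ if $q(a)=0$. Then $\|a\|\le\rho$ implies $\|a^+\|\le\epsilon$.

**Lemma 2 (Geometry of the surviving shifts).** *Let $w\in V$ satisfy $a+w\in E$, and set $g=a^+-a-w-q(a+w)$. Then $\|g\|\le2\tau$, and every $v\in V$ with $a^++v\notin E$ satisfies*
$$2\langle g,v-w\rangle\ge\lambda\tau^2-\|v\|^2+(1-\lambda)\|w\|^2, \tag{3}$$
$$\|v-w\|\ge\lambda(\tau^2-\epsilon^2)/(2\tau). \tag{4}$$

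The right side of (3) is at least
$$\Delta=\lambda\tau^2-\epsilon^2=2\gamma\tau-\gamma^2-\epsilon^2 .$$
If $\Delta>0$, a hyperplane therefore separates any shift defeated by $a$ from all shifts that survive $a^+$. This condition holds exactly when $\gamma$ exceeds
$$\gamma^*=\tau-\sqrt{\tau^2-\epsilon^2}.$$

Our main result shows that no method can lower this threshold. Set $\xi=\log(\gamma/\gamma^*)$, $\Lambda_0=\min\{\sqrt m,1/|\xi|\}$, and
$$\Lambda=\begin{cases}1/\xi,&\xi\ge m^{-1/2},\\ \sqrt m,&|\xi|\le m^{-1/2},\\ m|\xi|,&\xi\le-m^{-1/2}.\end{cases}$$

**Theorem 1 (Sample complexity of the optimal defense).** *For all $m\ge2$, $0<\gamma\le\epsilon$ and $0<\alpha\le1/4$,*
$$\frac{c\,\Lambda}{\log(2+\Lambda_0)}-1\ \le\ n^*\ \le\ C\,\Lambda\,\frac{\log(1/\alpha)}{\alpha^2}.$$
*For $\gamma=0$, we have $n^*=\infty$.*

**Implications.**

1. *The linear theory is unstable.* The guarantee of [1] needs no tolerance. Under any positive curvature bound, however small, no such guarantee exists, even in the plane.
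2. *Curvature has an exact price.* For large $\tau$, the threshold is about $\epsilon^2/(2\tau)$. If $\tau=10\epsilon$, matching the optimum against $94\%$ of the attack budget takes a number of samples independent of $m$. Doing so against $96\%$ takes $\Theta(m)$.
3. *The transition is narrow.* The three regimes meet in a window of width $m^{-1/2}$. At each fixed $\gamma\ne\gamma^*$, the dependence on $m$ is tight up to constants.

## 4 Approximation Properties: When can the optimal defense be computed?

Our algorithm stages the exchange between attacker and defender. In round $t\le n$, the defender announces a defense $\mu_t$. An example with error set $E_t$ and an attack $\|a_t\|\le\rho$ are then revealed.

The defender fixes an integer $D$ and finitely many *cells*, which are nonempty compact convex subsets of $V$. To a cell $K_0$ we attach the function
$$\Psi(w)=\lambda\tau^2-\max_{v\in K_0}\|v\|^2+(1-\lambda)\|w\|^2.$$
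There is one *expert* for each cell $K_0$ and each set $I\subseteq[n]$ with $|I|\le D$. It starts with $K=K_0$ and acts as follows in round $t$.

1. It proposes the point $w$ of least norm in $K$ and incurs the loss $\mathbf 1[a_t+w\in E_t]$.
2. If this loss is $1$ and $t\in I$, it takes $g$ from Lemma 2 and replaces $K$ by $K\cap\{v:2\langle g,v-w\rangle\ge\Psi(w)\}$, provided this set is nonempty.

The defense $\mu_t$ mixes the proposals by exponential weights. With $N_0$ experts, its cumulative loss exceeds that of the best expert by at most $\sqrt{(n/2)\log N_0}$ [3, Theorem 2.2].

**Lemma 3 (Regret against extended attacks).** *For $\gamma>0$, one can choose the cells and $1\le D\le C\Lambda$ so that, for every $n\ge D$, every sequence of examples and attacks, and every $v\in V$,*
$$\sum_{t=1}^n\mu_t\{w:a_t+w\in E_t\}\le\sum_{t=1}^n\mathbf 1[a_t^++v\in E_t]+2\sqrt{nD\log(en/D)}. \tag{5}$$

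Now consider the optimization problem raised in [1]. Here $P$ is uniform on a known data set, and the defender must examine $f$ to find a defense. A *local query* is any yes/no question about the restriction of $f$ to a ball of radius $3\tau$. This model includes labels, gradients, nearest boundary points and exact best-response attacks, at one query per output bit.

**Theorem 2 (The same threshold governs optimization).** *Fix $\tau$, $\epsilon$, $\gamma$ and $0<\alpha\le1/4$.*

*(i) If $\gamma>\gamma^*$, a randomized algorithm achieves (1) for every $\tau$-regular classifier and every data set, using $O(m\log m)$ local queries.*

*(ii) If $\gamma<\gamma^*$, every randomized algorithm with this guarantee needs $e^{\Omega(m)}$ local queries in the worst case, even on data sets of size $O(m)$.*

The queries in (i) encode a constant number of best responses and normal vectors. At moderate curvature, best responses are unnecessary. Let $a_{\rm FGM}(z)=\epsilon\nu(0)$ when $|d(0)|<\tau$, and $0$ otherwise. This is FGM [4] applied to the signed distance.

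**Proposition 1 (FGM remains a provable attack).** *Let $\tau\ge4\epsilon$, $\gamma>\gamma^*$ and $y=\operatorname{sgn}f(x)$. With numbers of samples and of evaluations of $d$ and $\nu$ that do not depend on $m$, one can find a shift $\widehat w\in V$ such that*
$$\mathbb E\,L_\rho(\delta_{\widehat w})\le\inf_\mu\Pr_{z\sim P,\,v\sim\mu}[a_{\rm FGM}(z)+v\in E_z]+\alpha.$$

Up to $\alpha$, no attack of size $\rho$ harms $\widehat w$ more than FGM of size $\epsilon$ harms every defense.

## 5 Generalization Properties: Upper and Lower Bounds

This section proves Theorem 1.

**Upper bound.** Run the algorithm on independent examples $z_1,\dots,z_n$. Let $a_t$ be a best response to the finitely supported measure $\mu_t$, with ties broken by a fixed measurable rule. Since $a_t^+$ does not depend on $v$, integrating (5) against any defense $\mu$ gives
$$\sum_t\ell_\rho(\mu_t,z_t)\le\sum_t\ell_1(\mu,z_t)+2\sqrt{nD\log(en/D)}.$$
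The measure $\mu_t$ is independent of $z_t$, and $L_\rho$ is convex. Hence $\widehat\mu=\frac1n\sum_t\mu_t$ satisfies
$$\mathbb E\,L_\rho(\widehat\mu)\le\mathrm{OPT}+2\sqrt{(D/n)\log(en/D)}.$$
Taking $n=\lceil CD\alpha^{-2}\log(1/\alpha)\rceil$ proves the upper bound.

**Hard classifiers.** For the lower bound, we hide the correct defense among $N$ candidates. Each example is protected by a set $S$ of candidates, and any one shift can imitate only a short list of them.

**Definition 3 (Hard family).** A $(J,N,L)$-*hard family* consists of a $\tau$-regular $f$, points $x_{e,S}$, and lists $\mathcal L(w)\subseteq[N]$ of size at most $L$ for $w\in V$. The points are indexed by $e\in\{\pm e_1,\dots,\pm e_J\}$ and $S\subseteq[N]$, and have $f(x_{e,S})>0$ and label $+1$. Their error sets must satisfy
$$\langle w,e\rangle\ge0\ \text{ and }\ \mathcal L(w)\cap S=\emptyset\quad\Longrightarrow\quad\rho e+w\in E_{e,S}. \tag{6}$$

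In the next two lemmas $\epsilon=1$, and $h_*=\sqrt{\tau^2-1}=\tau-\gamma^*$.

**Lemma 4 (Hard families near the threshold).** *There are constants $C_0,t_0$ with the following property. Suppose that $C_0/\sqrt m\le t\le t_0$, $t<\rho$, $1\le J\le m/2$, $0\le\zeta\le1$, and*
$$J\zeta^2\le th_*/\tau,\qquad \zeta-(\gamma-\gamma^*)\ge3t. \tag{7}$$
*Then there is a $(J,N,L)$-hard family with $N=\lceil e^{cmt}\rceil$ and $L\le C/t$. For each $i\in[N]$ and $\sigma\in\{\pm1\}^J$, some defense has $\ell_1\le1/20$ at all points $x_{\sigma_je_j,S}$ with $j\le J$ and $i\in S$. If $\zeta=0$, this defense does not depend on $\sigma$.*

**Lemma 5 (Hard families at small tolerance).** *For $0<\gamma\le\gamma_0$, there is a $(1,N,1)$-hard family with $\log N\ge cm\log(1/\gamma)$. For each $i$, some defense has $\ell_1=0$ at all points $x_{\pm e_1,S}$ with $i\in S$.*

Put $p=1/(40L)$. Under $P_0$, a random set $S\subseteq[N]$ contains each index independently with probability $p$. Let $P_i$ be $P_0$ conditioned on $i\in S$.

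**Lemma 6 (Finding a hidden index).** *Draw $i^*$ uniformly from $[N]$, and then $S_1,\dots,S_n$ independently from $P_{i^*}$. Let $\widehat w$ be computed from these sets and independent randomness.*

*(a) We have $\Pr[i^*\in\mathcal L(\widehat w)]\le L/(Np^n)$.*

*(b) If the computation asks at most $T$ adaptive yes/no questions, each about one set, then*
$$\Pr[i^*\in\mathcal L(\widehat w)]\le L/N+\sqrt{nT/(2p^2N)}.$$

**Lower bound.** Choose $i^*$ uniformly. Generate each example $x_{e,S}$ by drawing $S\sim P_{i^*}$ and, independently, drawing $e$ by one of two rules.

* *Fresh signs.* The direction $e$ is uniform on $\{\pm e_1\}$.
* *Hidden signs.* A uniform $\sigma\in\{\pm1\}^J$ is drawn once. Each example has $e=\sigma_je_j$, with $j$ uniform on $[J]$.

We use fresh signs with Lemma 5, or with Lemma 4 when $J=1$ and $\zeta=0$. Otherwise we use hidden signs. In every case $\mathrm{OPT}\le1/20$.

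Let $\widehat w$ be drawn from the learner's output, and let $(e,S)$ be a new example. Suppose $n+1\le\log N/\log(40L)$. By Lemma 6(a), $\mathcal L(\widehat w)$ meets $S$ with probability at most
$$L/(Np^n)+Lp\le1/20.$$
With fresh signs, $\Pr[\langle\widehat w,e\rangle\ge0]\ge1/2$. With hidden signs and $n\le J/10$, the new coordinate $j$ is unseen with probability at least $0.9$, so this probability is at least $0.45$.

By (6), the expected loss is at least $0.4$, which exceeds $\mathrm{OPT}+1/4$. Thus (1) fails for some value of the hidden parameters. It follows that
$$n^*+1\ge\frac{\log N}{\log(40L)}\ \ \text{(fresh signs)},\qquad n^*+1\ge\min\Big\{\frac{\log N}{\log(40L)},\frac J{10}\Big\}\ \ \text{(hidden signs)}. \tag{8}$$

It remains to choose the parameters. We may assume $\gamma_0\le\gamma^*/3$ and $t_0<\min\{(1-\gamma^*)/2,\ h_*/(16\tau)\}$.

If $0<\gamma\le\gamma_0$, Lemma 5 and (8) give $n^*+1\ge cm\log(1/\gamma)\ge c\Lambda$. Since $n^*$ is nonincreasing in $\gamma$, this also gives $n^*=\infty$ at $\gamma=0$.

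Now let $\gamma>\gamma_0$ and put $s=\gamma-\gamma^*$, so that $|s|\asymp|\xi|$. If $m\le(C_0/t_0)^2$ or $s>t_0$, then $\Lambda\le C$ and the claim holds for small enough $c$. Two cases remain. In both, $\rho\ge1-\gamma^*-t_0>t_0$.

*Case $s\le-3C_0/\sqrt m$.* Use fresh signs with $J=1$, $\zeta=0$ and $t=\min\{|s|/3,t_0\}\asymp|\xi|$. Then (8) gives $n^*+1\ge cmt/\log(2+1/t)$, and $mt\asymp\Lambda$.

*Case $-3C_0/\sqrt m<s\le t_0$.* Use hidden signs with
$$t=\max\{s,C_0/\sqrt m\},\qquad \zeta=4t,\qquad J=\lfloor h_*/(16\tau t)\rfloor.$$
These satisfy (7), and $mt\ge c/t$. Hence $n^*+1\ge c/(t\log(2+1/t))$, and $1/t\asymp\Lambda$.

In both cases $1/t\le C\Lambda_0$. This completes the proof of Theorem 1. ∎

Finally, the hypothesis $\tau>\epsilon$ cannot be dropped when labels are arbitrary.

**Proposition 2 (Large curvature prevents learning).** *If $0<\tau<\epsilon$, $m\ge2$ and $\alpha\le1/4$, then $n^*=\infty$ for every tolerance.*

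## 6 Conclusion, Related Work and Future Directions

We have located the tolerance at which the optimal additive defense of a curved classifier becomes easy to learn and to find, and we have described the sample complexity throughout the transition.

The closest work is [1], which supplies the game and the questions. Equilibria in games where the defender chooses a classifier are studied in [5]. Tolerant robust learning was formalized by Ashtiani, Pathak and Urner [2]. For classes of finite VC dimension, they obtain a sample bound that is nearly linear in the product of the ambient and VC dimensions. That result does not apply here: curvature does not bound the VC dimension of a classifier's translates, and our learner must return an additive defense. For halfspaces, dimension-free guarantees at every positive tolerance follow from margin theory; see [6]. This agrees with the limit $\gamma^*\to0$ as $\tau\to\infty$. Curvature was related to universal *attacks* in [7], and universal additive defenses were tested empirically in [8].

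Several of our tools are known. The expression $\tau-\sqrt{\tau^2-\epsilon^2}$ is the classical bound on the convexity defect of a set of reach $\tau$ [9]. Lemma 2 shows that the same amount suffices when one extended attack must serve all shifts simultaneously. Indexing experts by their update times is due to Ben-David, Pál and Shalev-Shwartz [10], and minimum-norm updates appear in [11]. Random subsets of a spherical code were used for lower bounds by Feldman [12]. Lemma 6(b) is in the spirit of Shamir's hide-and-seek bounds [13].

Some questions remain. We have not closed the logarithmic gap near the threshold, determined the dependence on $\alpha$, or treated $\tau=\epsilon$. The query complexity at $\gamma=\gamma^*$ is also open. Our hard classifiers have very large descriptions, and it would be useful to know how much of the transition is visible in trained networks.

## Broader Impact

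Sample and query budgets for additive defenses can depend sharply on the attack size being claimed. Our guarantees require a curvature bound, which should be verified before they are used to support a claim about the safety of a system.

## A Proof of Lemma 1

The case $\partial E=\emptyset$ is trivial. Otherwise $d$ is $1$-Lipschitz.

Let $|d(u)|<\tau$, and let $b$ be a nearest boundary point. The open ball of radius $|d(u)|$ about $u$ lies on one side of the boundary. It is therefore disjoint from the tangent $\tau$-ball at $b$ on the other side. Both spheres pass through $b$, so $u=b-d(u)\nu(u)$. The two tangent balls also give $d(b+s\nu(u))=-s$ for $|s|\le\tau$. Hence
$$d(u\pm q(u))=d(u)\mp\|q(u)\|,$$
and this also holds when $q(u)=0$. For $u\in E$ it gives $d(u+q(u))\le-\tau$, which proves the ball inclusion.

Write $q,d$ and $q',d'$ for the values at $u$ and $u'$. Apply the Lipschitz property of $d$ to the pairs $(u+q,u'-q')$ and $(u-q,u'+q')$. Averaging the squared inequalities gives
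$$\|u-u'\|^2+\|q+q'\|^2\ge(d-d')^2+(\|q\|+\|q'\|)^2.$$
Equivalently,
$$\|q-q'\|^2-(\|q\|-\|q'\|)^2\le\|u-u'\|^2-(d-d')^2.$$
The left side equals the left side of (2), which proves (2). Since $\big|\|q\|-\|q'\|\big|\le|d-d'|$, we also obtain $\|q-q'\|\le\|u-u'\|$. ∎

## B Proof of Lemma 2

Put $Q=\|q(a)\|\le\tau$ and $s=\|w\|<\tau$. We claim that
$$\|g+w\|^2\le(1-\lambda)\tau^2+\lambda s^2. \tag{9}$$

If $Q\le\gamma$, then $g+w=q(a)-q(a+w)$ has norm at most $s$, and (9) follows.

Otherwise let $\theta=\gamma/Q$. Then $g+w$ is the convex combination of $q(a)-q(a+w)$ and $-q(a+w)$ with weights $\theta$ and $1-\theta$. By Lemma 1,
$$\|g+w\|^2\le\theta s^2+(1-\theta)\tau^2-\theta(1-\theta)Q^2=(\tau-\gamma)^2+\theta\big(s^2-(\tau-Q)^2\big).$$
Since $(\tau-Q)^2\ge s^2(1-Q/\tau)^2$, the last term is at most $s^2(\gamma/\tau)(2-Q/\tau)\le\lambda s^2$. This proves (9), and hence $\|g\|\le2\tau$.

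By Lemma 1, the ball $B(a^+-g,\tau)$ lies in $E$. So $a^++v\notin E$ implies $\|g+v\|>\tau$. Subtracting (9) from $\|g+v\|^2>\tau^2$ gives (3). Finally,
$$\|v-w\|\ge\tau-\|g+w\|\ge\frac{\tau^2-\|g+w\|^2}{2\tau},$$
and (9) gives (4). ∎

## C Proof of Lemma 3

Throughout, $1-\lambda\ge(1-1/\tau)^2\ge c$.

**Counting updates.** Suppose $v$ lies in a cell on which $\Psi\ge\eta>0$. Starting from that cell, consider the run that updates exactly when $a_t+w\in E_t$ and $a_t^++v\notin E_t$. By (3), $v$ is never removed from $K$.

Let an update move $w$ to $w'$. The new constraint gives $\|w'-w\|\ge\Psi(w)/(4\tau)$. Since $w$ had least norm in a convex set containing $w'$, we also have $\|w'\|^2\ge\|w\|^2+\|w'-w\|^2$. Thus
$$\Psi(w')\ge\Psi(w)+\kappa\Psi(w)^2,\qquad\kappa=\frac{1-\lambda}{16\tau^2}.$$
As $\Psi\le\tau^2$, each update lowers $1/\Psi$ by at least $\kappa/2$. There are therefore at most $C/\eta$ updates. If $D\ge C/\eta$, this run is one of the experts, and its total loss is at most
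$$D+\sum_t\mathbf 1[a_t^++v\in E_t]. \tag{10}$$

**Choosing cells.** The derivative of $\Delta$ in $\gamma$ lies in $[2(\tau-1),2\tau]$. Hence $\Delta\ge c\xi$ for $\xi\ge0$, and $|\Delta|\le C|\xi|$ for $\xi\le0$.

*Case 1: $\Delta\ge m^{-1/2}$.* Use the single cell $V$ with $\eta=\Delta$. Then $1/\eta\le C\Lambda$.

*Case 2: $0<m^{-1/2}-\Delta\le(1-\lambda)/16$.* Set
$$\eta=m^{-1/2},\qquad \theta=\sqrt{(\eta-\Delta)/(1-\lambda)},\qquad s=\lceil16m\theta^2\rceil\le m.$$
Divide the coordinates into $\lceil m/s\rceil\le2m/s$ blocks of size at most $s$. Let $U$ be the union of $1/2$-nets of the unit spheres of these blocks, with $|U|\le m5^s$.

If $\|v\|\ge1/2$, some block of $v$ has norm at least $\frac12\sqrt{s/(2m)}$. So some $u\in U$ has $\langle v,u\rangle\ge\frac7{16}\sqrt{s/(2m)}\ge\theta$. The cells
$$B(0,1/2)\qquad\text{and}\qquad\{v\in V:\langle v,u\rangle\ge\theta\},\quad u\in U,$$
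therefore cover $V$. On the first, $\Psi\ge\Delta+3/4\ge\eta$. On the others, $\Psi\ge\Delta+(1-\lambda)\theta^2=\eta$. Both $1/\eta$ and the logarithm of the number of cells are at most $C(\sqrt m+m\max\{0,-\Delta\})\le C\Lambda$.

*Case 3: $m^{-1/2}-\Delta>(1-\lambda)/16$.* Here $m\le C$ or $\xi\le-c$, so $\Lambda\ge cm(1+|\xi|)$. Use as cells the singletons of a net of $V$ with radius $\lambda(\tau^2-1)/(4\tau)$. Since $\lambda\ge\gamma/\tau$, the logarithm of its size is at most $m\log(C/\gamma)\le C\Lambda$. By (4), the net point nearest to $v$ incurs a loss only when $a_t^++v\in E_t$. So (10) holds again.

Choose $D=\lceil C\Lambda\rceil$ to bound both the number of updates and the logarithm of the number of cells. Since $\Lambda\ge c$, we have $D=O(\Lambda)$. There are at most $e^D(en/D)^D\le(en/D)^{2D}$ experts. Adding the exponential-weights regret to (10) proves (5). ∎

## D Proof of Lemma 4

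Write $\mathbb R^m=\mathbb R^J\oplus\mathbb R^{m'}$, where $m'\ge m/2$, and let $\bar w$ be the component of $w$ in $\mathbb R^{m'}$. Define
$$\beta=1+4/h_*,\qquad R=\beta\tau,\qquad W=\tau+R,\qquad \theta=h_*\sqrt{2Rt}/W,\qquad k=\lceil80/(h_*t)^2\rceil,$$
$$\omega=J\zeta^2,\qquad r=\sqrt{1-\omega},\qquad h=\sqrt{\tau^2-r^2}\in[h_*,\,h_*+\omega/(2h_*)].$$
Note that $\theta^2=c_1t$ for a constant $c_1$. Also put
$$A=(1+\beta)h-(\tau+\rho-t)-\zeta=\beta h-1+(h-h_*)+(\gamma-\gamma^*)+t-\zeta.$$
From $\beta h\ge4$ and (7),
$$1\le A\le\beta h-1+\omega/(2h_*)-2t. \tag{11}$$

**Step 1: the lists.** Let $L=\lceil32/\theta^2\rceil$ and $N=\lceil e^{c_1mt/64}\rceil$. For $C_0$ large, $k\le m'$. Since $mt\ge1/t$, for $t_0$ small we also have $2k\le e^{c_1mt/64}$. Hence $Nk<e^{m'\theta^2/16}$.

Draw $N$ independent uniformly random orthonormal frames $(u_{i1},\dots,u_{ik})$ in $\mathbb R^{m'}$. Define
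$$\mathcal L(w)=\{i:\langle\bar w,u_{il}\rangle\ge\theta\|\bar w\|\text{ for some }l\},$$
with $\mathcal L(w)=\emptyset$ if $\bar w=0$.

If some list has at least $L$ elements, then $L$ vectors from distinct frames have a sum of norm at least $L\theta$. That sum has inner product at least $L\theta/2$ with a point of a fixed $1/2$-net of the sphere, of size at most $5^{m'}$. A uniform unit vector $u$ satisfies $\mathbb Ee^{\langle b,u\rangle}\le e^{\|b\|^2/(2m')}$. The probability of this event is thus at most
$$(Nk)^L\,5^{m'}e^{-m'L\theta^2/8}\le\big(Nk\,e^{-m'\theta^2/16}\big)^L<1.$$
Fix frames for which it does not occur.

**Step 2: the classifier.** For each $(e,S)$, put $o=(\tau+\rho-t)e$ and
$$M_{e,S}=\Big\{o+W\frac{\chi-he}{\sqrt{h^2+\|\chi\|^2}}:\ \chi\in\operatorname{conv}\big(\{0\}\cup\{ru_{il}:i\in S,\ l\le k\}\big)\Big\}.$$
These compact sets lie in $B(0,C)$. Place the points $x_{e,S}$ far apart, and define
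$$f(x)=\max\Big\{-1,\ R-\operatorname{dist}\Big(x,\bigcup_{e,S}(x_{e,S}+M_{e,S})\Big)\Big\}.$$
The pieces do not interact, so we consider one piece $M=M_{e,S}$, with its data point at the origin. Taking $\chi=0$ shows that $(\rho-t-R)e\in M$. Since $0<\rho-t<R$, we have $f(x_{e,S})>0$.

**Step 3: regularity.** For this step only, move the origin to $o$. Then $M$ is the intersection of a convex cone with the sphere of radius $W$.

Let $\operatorname{dist}(b,M)=R$, let $u\in M$ be a nearest point, and put $\nu=(b-u)/R$. Since $R\ge\tau$, the open $\tau$-ball about $b-\tau\nu$ lies in $\{f>0\}$.

The point $u$ maximizes $\langle b,\cdot\rangle$ on $M$. For $u'\in M$, the curve $W(u+su')/\|u+su'\|$, $s\ge0$, stays in $M$. Differentiating at $s=0$ and substituting $b=u+R\nu$ gives
$$\langle\nu,u'\rangle\le\langle\nu,u\rangle\langle u,u'\rangle/W^2.$$
Consequently,
$$\langle\nu,u'-u\rangle\le W\big(1-\langle u,u'\rangle/W^2\big)=\|u'-u\|^2/(2W).$$
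This says that $b+\tau\nu=u+W\nu$ has distance at least $W$ from every $u'\in M$. So the open $\tau$-ball about it lies in $\{f<0\}$, and $f$ is $\tau$-regular.

**Step 4: property (6).** Every $u\in M$ lies in $\mathbb Re\oplus\mathbb R^{m'}$ and satisfies
$$\langle u,e\rangle\le\tau+\rho-t-Wh/\tau=-A-\zeta<0.$$
If $\langle w,e\rangle\ge0$, it follows that $\|\rho e+w-u\|\ge\|\rho e+\bar w-u\|$.

Let $u$ correspond to $\chi$. If $\mathcal L(w)\cap S=\emptyset$, then $\langle\bar w,\chi\rangle\le\theta\|\bar w\|$. Using $\rho e+\bar w-o=\bar w-(\tau-t)e$, we obtain
$$\begin{aligned}\|\rho e+\bar w-u\|^2&=\|\bar w\|^2+(\tau-t)^2+W^2-2W\frac{\langle\bar w,\chi\rangle+(\tau-t)h}{\sqrt{h^2+\|\chi\|^2}}\\&\ge\|\bar w\|^2+(R+t)^2-2W\theta\|\bar w\|/h_*\\&=R^2+t^2+\big(\|\bar w\|-\sqrt{2Rt}\big)^2>R^2.\end{aligned}$$
Hence $\rho e+w\in E_{e,S}$.

**Step 5: the good defenses.** Given $i$ and $\sigma$, let the defense be uniform on the $k$ unit vectors
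$$v_l=ru_{il}-\zeta\sum_{j\le J}\sigma_je_j,\qquad l\le k.$$
Suppose $i\in S$ and $e=\sigma_je_j$. Write $v_l=ru_{il}-\zeta e+s_\perp$, where $s_\perp\in\mathbb R^J$ is orthogonal to $e$ and $\|s_\perp\|^2\le\omega$.

The point $b_l=o+(1+\beta)(ru_{il}-he)$ belongs to $M$. For an attack $\|a\|\le1$,
$$a+v_l-b_l=b-\beta ru_{il},\qquad\text{where } b=a+Ae+s_\perp.$$
By (7), $\omega(1+1/h_*)\le2t$. Together with (11), this gives
$$\|b\|\le1+A+\omega/2\le\beta h-t.$$

If $a+v_l\in E_{e,S}$, then $\|b-\beta ru_{il}\|^2\ge R^2=\beta^2(r^2+h^2)$. Therefore
$$2\beta r\,|\langle a,u_{il}\rangle|\ge\beta^2h^2-\|b\|^2\ge\beta ht,$$
so $|\langle a,u_{il}\rangle|\ge h_*t/2$. By Bessel's inequality, this holds for at most $4/(h_*t)^2\le k/20$ indices $l$. ∎

## E Proofs of Lemma 5 and Proposition 2

**Lemma 5.** Let $\bar u$ be the component of $u$ orthogonal to $e_1$. Fix a smooth radial function $\psi:\mathbb R^{m-1}\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. Its Hessian can be bounded in operator norm by an absolute constant $H$.

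Put $\delta^2=\max\{2H\tau,8\}\gamma$. Choose $N\ge(3\delta)^{-(m-1)}$ points $v_i$ in the unit ball of $\mathbb R^{m-1}$ that are $3\delta$-separated. For $\gamma_0$ small, $\log N\ge cm\log(1/\gamma)$. Define
$$G_S(\bar u)=\rho+2\gamma\sum_{i\in S}\psi\big((\bar u-v_i)/\delta\big).$$
The summands have disjoint supports, so $\|\nabla^2G_S\|\le1/\tau$.

Tangent $\tau$-balls do not cross this graph. Indeed, a displacement $u$ from the point of tangency into an open tangent ball has normal component greater than $\|u\|^2/(2\tau)$. Its vertical distance from the tangent plane is at least as large, whereas the graph deviates from that plane by at most $\|\bar u\|^2/(2\tau)$.

Let the positive class be a slab of width $10\tau$ orthogonal to $e_1$. Place $x_{e,S}$ inside it, at distance $\rho$ from the face with outer normal $e$, with the points far apart horizontally. Near $x_{e,S}$, replace that face by the graph $\langle u,e\rangle=G_S(\bar u)$. The signed distance to the resulting boundary is a $\tau$-regular classifier.

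The lists $\mathcal L(w)=\{i:\|\bar w-v_i\|<\delta\}$ have size at most one and satisfy (6).

Finally, let $i\in S$ and $\|a\|\le1$. If $\langle a,e\rangle<\rho$, then $a+v_i$ is below the graph. Otherwise $\|\bar a\|^2\le1-\rho^2\le2\gamma\le\delta^2/4$, so $G_S(v_i+\bar a)=1+\gamma>\langle a,e\rangle$. Thus the shift $v_i$ has zero loss. ∎

**Proposition 2.** Take any number $N$ of unit vectors $u_i$, no two of them parallel. Choose $\eta\in(0,1)$ so small that the lists $\mathcal L(w)=\{i:|\langle w,u_i\rangle|>1-\eta\}$ have size at most one on $V$. Put
$$K_S=\{u\in V:|\langle u,u_i\rangle|\le1-\eta\text{ for all }i\in S\},\qquad E_S=(1-\tau)K_S+B(0,\tau).$$
Each $E_S$ is the $\tau$-neighborhood of a compact convex set. So distant translates $x_S+E_S$ form the set $\{f\le0\}$ of a $\tau$-regular classifier. Give every $x_S$ the label $+1$.

If $i\in S$, the width of $E_S$ along $u_i$ is less than $2$. Hence the uniform defense on $\{\pm u_i\}$ has loss at most $1/2$.

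On the other hand, $\mathcal L(w)\cap S=\emptyset$ implies $w\in E_S$. Draw $S\sim P_{i^*}$ as in Section 5. By Lemma 6(a), every learner with $n+1\le\log N/\log40$ has expected loss at least $0.95$, even against the attack $a=0$. Since $N$ is arbitrary, $n^*=\infty$. ∎

## F Proof of Lemma 6

We may fix the independent randomness. We also write $P_0$ and $P_i$ for the laws of the whole sample.

(a) We have $P_i\le p^{-n}P_0$ and $\sum_iP_0[i\in\mathcal L(\widehat w)]\le L$. Averaging over $i$ proves the claim.

(b) A transcript $\Pi$ corresponds to a product event $A_1\times\dots\times A_n$. Define $\delta_{ji}\ge-1$ by $P_0[i\in S_j\mid A_j]=p(1+\delta_{ji})$. Bayes' rule gives
$$\frac{P_i(\Pi)}{P_0(\Pi)}=\prod_j(1+\delta_{ji})\ge1-\sum_j|\delta_{ji}|.$$
So the total variation distance between the two transcript laws is at most $\mathbb E_0\sum_j|\delta_{ji}|$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By Pinsker's inequality,
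$$2p^2\sum_{i,j}\delta_{ji}^2\le\mathrm{KL}\big(P_0(\cdot\mid\Pi)\,\|\,P_0\big)=\log\frac1{P_0(\Pi)}.$$
The right side has expectation at most $T\log2\le T$. By Cauchy–Schwarz, the total variation distance, averaged over $i$, is at most $\sqrt{nT/(2p^2N)}$. Under $P_0$, the average success probability is at most $L/N$. ∎

## G Proofs of Theorem 2 and Proposition 1

**Theorem 2(i).** Here $\Delta>0$ is a constant. Run the algorithm with the single cell $V$, on examples sampled from the data set.

Round each coordinate of $g$ toward zero, to obtain $\widehat g$ with $\|\widehat g-g\|\le\Delta/8$. Specifying $\widehat g$ takes $O(m\log m)$ bits. Update with the constraint $2\langle\widehat g,v-w\rangle\ge\Delta/2$. By (3), this constraint retains every shift that survives $a^+$. Each update raises $\|w\|^2$ by at least $(\Delta/8\tau)^2$, so (5) holds with $D=\lceil64\tau^2/\Delta^2\rceil$.

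The argument of Section 5 now gives (1) with a constant number of rounds and experts. In each round, the losses and the vectors $\widehat g$ are determined by the experts' current proposals and weights, and by the restriction of $f$ to $B(x,3\tau)$. So $O(m\log m)$ local queries suffice. ∎

**Theorem 2(ii).** For large $m$, apply the construction of Appendix D with $J=1$, $\zeta=0$ and the constant $t=\min\{(\gamma^*-\gamma)/3,t_0\}$. Then $L$ and $p$ are constants, and $N=e^{\Theta(m)}$.

Fix an even $n=O(m)$ with $Ne^{-pn/3}\le0.01$, and fix $n$ distant data points. Assign the direction $e_1$ to half of them and $-e_1$ to the rest. Draw $i^*$ uniformly. At the $j$-th point, place the piece $M_{e,S_j}$, with $S_j\sim P_{i^*}$ drawn independently. Then $\mathrm{OPT}\le1/20$, and each local query concerns at most one $S_j$.

By Chernoff's bound, with probability at least $0.99$ every $i\ne i^*$ belongs to at most $2pn$ of the sets. On this event, (6) shows that the attacks $\rho e$ defeat any $w$ with $i^*\notin\mathcal L(w)$ on a fraction at least $1/2-2pL=0.45$ of the data.

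If the algorithm asks $T\le\sqrt N$ queries, Lemma 6(b) gives $\Pr[i^*\in\mathcal L(\widehat w)]\le0.01$ for large $m$. Its expected loss is then at least $0.45\cdot0.98$, which exceeds $\mathrm{OPT}+1/4$. ∎

**Proposition 1.** Use the single cell $V$, and charge an expert the loss $\mathbf 1[d(w)\le\rho]=\ell_\rho(\delta_w,z)$. If this loss is $1$, then $0<d(0)\le2$ and $|d(w)|\le1$. Put
$$g=\nu(0)-w-(\tau+d(w))\nu(w).$$
Then $B(a_{\rm FGM}-g,\tau)\subseteq E$ and $\|g\|\le\tau+3\le2\tau$. By (2) and $\tau\ge4$,
$$\begin{aligned}\|g+w\|^2&=(\tau+d(w)-1)^2+(\tau+d(w))\|\nu(0)-\nu(w)\|^2\\&\le(\tau-\gamma)^2+\frac{\tau+1}{(\tau-1)(\tau-2)}\|w\|^2\le(\tau-\gamma)^2+\|w\|^2.\end{aligned}$$
So every $v\in V$ with $a_{\rm FGM}+v\notin E$ satisfies $2\langle g,v-w\rangle\ge\Delta$. We update with this constraint.

Each update raises $\|w\|^2$ by at least $(\Delta/4\tau)^2$. Hence (5) holds for the new losses, with $a_{\rm FGM}(z_t)$ in place of $a_t^+$ and with $D=\lceil16\tau^2/\Delta^2\rceil$. Take $n=\lceil CD\alpha^{-2}\log(2/\alpha)\rceil$ and draw $\widehat w$ from $\frac1n\sum_t\mu_t$. Taking expectations in (5) proves the claim. ∎
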